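# How to Choose with Unbounded Complexity

Claude

*Autonomous unpublished manuscript*

## A Maxmin Derivation of Logit Choice in Repeated Decision Making

**Abstract**

An individual chooses again and again between two actions and knows only the range of their payoffs. Schlag (2001) selects among automata for this problem by a maxmin criterion. He treats intermediate discount factors when there are two states, and the first five rounds of myopic choice when there are countably many. We remove both limits. For every discount factor $\delta\in(0,1)$ we construct a linear reinforcement rule whose discounted choice frequencies are exactly logit in the expected payoffs, with precision $\log\frac{1+\delta}{1-\delta}$. Among all rules that start afresh whenever they switch actions, it is maxmin at each of the payoff differences $\frac12,\frac13,\frac14,\dots$ For small differences it is the unique best linear reinforcement rule without mixing, and the unique best of all linear reinforcement rules if $\delta\le 1/3$. We also prove Schlag's conjecture on the Gradual Confidence Rule and show that myopia selects this rule in every round.

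Keywords: reinforcement, logit choice, maxmin, two-armed bandit, continued fractions.

JEL classification: D81, D83.

## 1 Introduction

Models of learning usually begin with a functional form. The logit model (Block and Marschak, 1960) is a leading example, with a precision parameter that is left to be fitted. Schlag (2001) argues that a learning rule should instead be derived from what it guarantees across all environments. He carries this out for *linear reinforcement rules*. These are automata whose states lie on a line and whose transition probabilities are linear in the payoff just received.

Two of his selection results are our starting point. His Proposition 2 finds the best rule with two states for each discount factor. Larger automata are studied only at the discount factors zero and one. His Proposition 9 allows countably many states and selects the *Gradual Confidence Rule* for a myopic individual, but only through round five. He conjectures that the ex-ante choice probabilities of this rule never change from an even round to the next.

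The present paper treats every discount factor $\delta\in(0,1)$ with no bound on the number of states. We construct a linear reinforcement rule, the *Logit Confidence Rule*, under which the discounted frequency of action one equals

$$\frac{e^{\lambda\pi_1}}{e^{\lambda\pi_1}+e^{\lambda\pi_2}},\qquad \lambda=\log\frac{1+\delta}{1-\delta},$$

for all expected payoffs $\pi_1,\pi_2$. We then show that Schlag's criterion selects it when payoff differences are small. Thus both the logit form and its precision emerge from the selection. In the worst case, the gain of a rule over blind randomization is about $\frac12 I(\pi_1-\pi_2)^2$ for small differences, with the following values of $I$.

| Rule | $I$ |
|---|---|
| Best two state linear reinforcement rule (Schlag, 2001) | $\delta/(1+\delta)$ |
| Gradual Confidence Rule | $\delta$ |
| Logit Confidence Rule | $\operatorname{artanh}\delta$ |
| Upper bound for arbitrary behavior | $\delta/\sqrt{1-\delta^2}$ |

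For every $\delta$, the value $\operatorname{artanh}\delta$ is the maximum over all rules that forget the past when they switch actions, whether linear or not. For $\delta\le1/3$ it is also the maximum over all linear reinforcement rules, including those that mix between actions. Some restriction on $\delta$ is necessary here, as mixing does strictly better when $\delta\ge0.95$. For the myopic individual we prove the conjecture and extend the selection to all rounds.

Earlier exact results concern other criteria or narrower sets of environments. Feldman (1962) solves the problem in which the two success probabilities are known up to their order. Kobzar and Kohn (2022) study minimax regret when these probabilities sum to one. Berry and Fristedt (1985) and Schlag (2003) study discounted minimax regret, where the worst case is also taken over the payoff difference. Cover and Hellman (1970) find the best long run performance of finite automata under two hypotheses, and Börgers and Morales (2004) find the best small automata for a given prior. The Bernoulli race of Dughmi et al. (2017) produces one exact draw from a logit distribution out of auxiliary payoff samples. In our setting every sample is itself a choice that counts, and this is what limits the precision.

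Sections two to four describe the decision problem, the criteria and the rules. Section five analyzes the Gradual Confidence Rule and myopia. Section six contains the main results on discounting, and Section seven concludes. The two longer proofs are in the appendix.

## 2 The Setting

In each round the individual chooses action 1 or action 2 and observes only the resulting payoff. Action $j$ yields independent draws from an unknown distribution $P_j$ on $[0,1]$ with mean $\pi_j\in(0,1)$. The pair $(P_1,P_2)$ is a *decision*. Schlag excludes the payoffs 0 and 1. This is immaterial for linear rules, whose performance depends only on the means. We admit them so that nonlinear rules can be tested on Bernoulli payoffs.

A *behavioral rule* maps histories to possibly random choices. Let $z^{(n)}$ be the ex-ante probability of action one in round $n$, and let $E\pi(n)$ be the expected payoff in that round. Throughout,

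$$\Delta=\pi_1-\pi_2,\quad q_j=1-\pi_j,\quad q=1-\pi,\quad L=\operatorname{artanh}\delta,\quad \varepsilon=\frac{1-\delta}{\delta}.$$

Define

$$G=(1-\delta)\sum_{n\ge1}\delta^{n-1}\left(2z^{(n)}-1\right).$$

The discounted frequency of action one is $(1+G)/2$, and the discounted expected payoff is $(\pi_1+\pi_2)/2+\Delta G/2$. If $z^{(1)}=1/2$ then

$$G=2\sum_{n\ge1}\left(z^{(n+1)}-z^{(n)}\right)\delta^n. \tag{1}$$

## 3 Selection

The criteria are those of Schlag (2001). For $\delta\in(0,1)$, a rule $f$ and a difference $r\in(0,1)$, let

$$g_f(r)=\inf\{G\operatorname{sgn}\Delta:\ |\Delta|=r\},\qquad I_f=\liminf_{r\to0}\frac{g_f(r)}{r}.$$

The infimum runs over decisions. In Schlag's notation the guaranteed gain is $d^1_f(\rho)=\rho\,g_f(2\rho)$, and his summary measure $d^{1\prime\prime}_f(0)$ is $4I_f$. Rule $f$ *outperforms* $f'$ *for fixed differences* if $g_f\ge g_{f'}$. His Proposition 2 shows that the best linear reinforcement rule with two states has

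$$g(r)=\frac{\delta r}{1+\delta(1-r)}. \tag{2}$$

A myopic individual compares rules round by round. A rule is *ex-ante improving* if $E\pi(n)$ is nondecreasing in $n$ in every decision. It *ex-ante dominates* another rule if its sequence $(E\pi(n))_n$ is lexicographically at least as large in every decision. The comparison for fixed differences in round $n\ge2$ uses

$$d_f^n(\rho)=\inf\{E\pi(n)-E\pi(n-1):\ \max\{\pi_1,\pi_2\}-E\pi(n-1)=\rho\}.$$

Here $\rho$ ranges strictly between zero and the supremum of the loss $\max\{\pi_1,\pi_2\}-E\pi(n-1)$.

## 4 Linear Reinforcement

The states of a *linear reinforcement rule* form a finite or infinite interval of integers, symmetric about zero, from which zero may be deleted. The rule starts in state 0 if this state is present. Otherwise the states $\pm1$ are neighbors and each is the initial state with probability $1/2$.

In state $i$ action one is chosen with probability $\tau_i$, where $\tau_i$ is nondecreasing and $\tau_{-i}=1-\tau_i$. Transitions are governed by parameters $\alpha_i,\gamma_i\in[0,1]$.

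- After action one and payoff $x$, the state moves one step up with probability $\alpha_ix$ and one step down with probability $\gamma_i(1-x)$.
- After action two and payoff $x$, it moves down with probability $\alpha_{-i}x$ and up with probability $\gamma_{-i}(1-x)$.

Otherwise the state does not change. We regard a finite rule as an infinite one with unreachable outer states, and we identify rules that differ only in parameters that are never used.

Put $\eta_i=1-\tau_i$, $\sigma_i=2\tau_i-1$ and

$$A_i=\tau_i\alpha_i,\quad B_i=\eta_i\gamma_{-i},\quad C_i=\tau_i\gamma_i,\quad D_i=\eta_i\alpha_{-i}.$$

The state moves up with probability $A_i\pi_1+B_iq_2$ and down with probability $C_iq_1+D_i\pi_2$. One step of this chain gives $2z^{(2)}-1=c\Delta$, where

$$c=\begin{cases}\frac12\sigma_1(\alpha_0+\gamma_0)&\text{with state }0,\\[2pt] \frac12(A_1+B_1)(\sigma_2-\sigma_1)+(C_1+D_1)\sigma_1\ \le\ 1-\eta_1&\text{without state }0.\end{cases} \tag{3}$$

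A linear reinforcement rule that never mixes has no state 0 and has $\tau_i=1$ for $i\ge1$. We call it a *confidence rule*. The sign of the state is the current action, and its absolute value is the *level* of confidence. Such a rule is described by the sequence $\gamma_1,\alpha_1,\gamma_2,\alpha_2,\dots$ The rule behind (2) has $\gamma_1=1$ and $\alpha_1=0$.

Confidence rules belong to a much larger class. A *restart rule* is given by a randomized stopping time $T\in\{1,2,\dots,\infty\}$ on sequences of payoffs. It picks the first action by a fair coin, plays it for a *spell* of $T$ rounds, switches, and applies a fresh copy of $T$ to the new action, and so on. Memory within a spell is unrestricted.

Let $F(P)=E_P[\delta^T]\in[0,\delta]$. We write $F(\pi)$ when $P$ is Bernoulli with mean $\pi\in[0,1]$, and we put $\varphi=\operatorname{artanh}F\in[0,L]$. The probability that $T=n$ is a polynomial in $\pi$ whose derivative is at most $n$ in absolute value. Hence $\varphi$ is continuously differentiable on $[0,1]$.

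**Lemma 1** *(i) Every restart rule satisfies*

$$G=\frac{F(P_2)-F(P_1)}{1-F(P_1)F(P_2)}=\tanh\big(\varphi(P_2)-\varphi(P_1)\big). \tag{4}$$

*(ii) For a confidence rule, let $F_i(\pi)=E[\delta^{T_i}]$, where $T_i$ is the time needed to fall below level $i$ when starting there. Then $F=F_1$, and $(F_i)_{i\ge1}$ is the only solution with values in $[0,1]$ of*

$$F_i=\frac{\gamma_iq}{\varepsilon+\gamma_iq+\alpha_i\pi(1-F_{i+1})},\qquad i\ge1. \tag{5}$$

**Proof.** Let $x=F(P_1)$ and $y=F(P_2)$. Summing over spells, the discounted frequency of action one is $(1-x)/(1-xy)$ if action one comes first. It is $y$ times this number otherwise. Averaging gives (4).

Conditioning on the first step gives

$$F_i=\delta\left[\gamma_iq+\alpha_i\pi F_{i+1}F_i+(1-\gamma_iq-\alpha_i\pi)F_i\right],$$

which is (5). For any solution in $[0,1]$, the products $W_0=1$, $W_i=F_1\cdots F_i$ satisfy

$$W_i=\delta\left[\gamma_iqW_{i-1}+\alpha_i\pi W_{i+1}+(1-\gamma_iq-\alpha_i\pi)W_i\right].$$

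The right side is a contraction in the supremum norm, so $F_1=W_1$ is determined. The same argument started at level $i$ determines $F_i$. ■

## 5 Gradual Confidence

### 5.1 All rounds

The *Gradual Confidence Rule* is the confidence rule with $\alpha_i=\gamma_i=1$ for all $i$. It is an infinite version of the automaton of Tsetlin (1973). Quantities belonging to it carry a star. Put $v_j=\pi_jq_j$ and $R(\pi)=\sqrt{1-4\delta^2\pi q}$.

**Proposition 2** *The Gradual Confidence Rule satisfies*

$$G_*=\frac{2\delta\Delta}{R(\pi_1)+R(\pi_2)}. \tag{6}$$

*For every $k\ge1$,*

$$z_*^{(2k+1)}=z_*^{(2k)},\qquad z_*^{(2k)}-z_*^{(2k-1)}=\tfrac12\Delta H_{k-1}(v_1,v_2),$$

*where $H_0=1$, $H_1=v_1+v_2$, and each $H_k$ is a symmetric homogeneous polynomial of degree $k$ with nonnegative coefficients. In particular, Schlag's conjecture holds and the rule is ex-ante improving.*

**Proof.** Since all levels are alike, $F=\delta(q+\pi F^2)$. This is the classical first passage equation of a simple random walk, and its root in $[0,1)$ satisfies $R=1-2\delta\pi F$. With $x=F(\pi_1)$ and $y=F(\pi_2)$,

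$$(y-x)\frac{R(\pi_1)+R(\pi_2)}2=(y-\delta\pi_2y^2)-(x-\delta\pi_1x^2)-\delta\Delta xy=\delta\Delta(1-xy).$$

So (6) follows from (4).

Let $c_0,c_1,\dots$ be the Catalan numbers. Then $\frac12(R(\pi_1)+R(\pi_2))=1-w$, where

$$w=\sum_{j\ge1}c_{j-1}\left(v_1^j+v_2^j\right)\delta^{2j}.$$

Hence $G_*=\delta\Delta\sum_{m\ge0}w^m=\Delta\sum_{k\ge0}H_k\delta^{2k+1}$ with $H_k$ as described. Now compare coefficients with (1). ■

We will use the following case of Feldman's (1962) analysis, and include the short argument.

**Lemma 3** *Consider Bernoulli payoffs and $p\ge1/2$. Every behavioral rule satisfies, in every round,*

$$z^{(n)}(p,1-p)-z^{(n)}(1-p,p)\le 2z_*^{(n)}(p,1-p)-1 .$$

**Proof.** Let $\xi_m=1$ if round $m$ brings a success of action one or a failure of action two, and let $\xi_m=-1$ otherwise. Under any rule the $\xi_m$ are independent of each other and of the rule's random device. They equal 1 with probability $p$ in the first decision and $1-p$ in the second.

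The choice in round $n$ is thus a randomized test based on $\xi_1,\dots,\xi_{n-1}$. By the Neyman–Pearson lemma the left side is maximized by following the sign of their sum, with ties broken arbitrarily. The Gradual Confidence Rule does this, because its state $i$ satisfies $i-\frac12\operatorname{sgn}i=\pm\frac12+\sum_{m<n}\xi_m$. ■

### 5.2 Myopia

The next result extends Proposition 9 of Schlag (2001) from five rounds to all rounds.

**Proposition 4** *Let $f$ be a linear reinforcement rule other than the Gradual Confidence Rule. There is a first round $n$ in which $z_f^{(n)}\ne z_*^{(n)}$ for some decision.*

*(i) If $n$ is odd, then $E\pi_f(n)<E\pi_f(n-1)$ in some decision.*

*(ii) If $n$ is even, then $d_f^n(\rho)<d_*^n(\rho)$ for every $\rho$.*

*Thus no other linear reinforcement rule ex-ante dominates the Gradual Confidence Rule. Every other ex-ante improving one is strictly outperformed by it in the first round in which they differ.*

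**Proof.** We begin with an observation on round $2k$, where $k\ge2$. By Proposition 2, the loss of the Gradual Confidence Rule in round $2k-1$ is

$$\tfrac12|\Delta|-\tfrac12\Delta^2(H_0+\dots+H_{k-2}),$$

and its gain in round $2k$ is $\frac12\Delta^2H_{k-1}$. Both are invariant under exchanging the actions and under $(\pi_1,\pi_2)\mapsto(q_2,q_1)$. The loss vanishes at the four corners of the unit square.

So on the closure of the set where the loss equals $\rho>0$, the gain has a minimizer that is not a corner and has $\pi_1>\pi_2$ and $\pi_1+\pi_2\ge1$. Since $v_2-v_1=\Delta(\pi_1+\pi_2-1)$, this minimizer satisfies

$$q_2>q_1,\qquad v_2\ge v_1,\qquad v_2>0. \tag{7}$$

By continuity, to prove (ii) for $n=2k$ it suffices to show that $z_f^{(2k)}<z_*^{(2k)}$ at points satisfying (7).

If $c<1$ in (3), then (ii) holds with $n=2$. Assume from now on that $c=1$.

Suppose state 0 is present. Then $\sigma_1=\alpha_0=\gamma_0=1$, and

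$$2z_f^{(3)}-1=\tfrac{1+\Delta}2(1-\gamma_1q_1)-\tfrac{1-\Delta}2(1-\gamma_1q_2)=\Delta+\tfrac12\gamma_1\Delta(\pi_1+\pi_2-1).$$

If $\gamma_1>0$, then (i) holds with $n=3$. If $\gamma_1=0$, the action never changes after round two. Then (ii) holds with $n=4$, because $H_1>0$ under (7).

Suppose state 0 is absent. Then $f$ is a confidence rule with $\gamma_1=1$. Consider the first entry of $\alpha_1,\gamma_2,\alpha_2,\dots$ that is below one.

*The entry is $\alpha_k$.* The shortest spell affected consists of $k$ successes, the last of which leaves the level unchanged, followed by $k$ failures. Hence, as power series in $\delta$,

$$F=F_*+(1-\alpha_k)(\pi q)^k\delta^{2k}+O(\delta^{2k+1}).$$

By (4) and (1), $n=2k+1$ and

$$z_f^{(2k+1)}-z_f^{(2k)}=\tfrac12(1-\alpha_k)\left(v_2^k-v_1^k\right).$$

This is negative when $\pi_2<\pi_1<1/2$, which gives (i).

*The entry is $\gamma_k$, with $k\ge2$.* The shortest spell affected consists of $k-1$ successes followed by $k$ failures. Hence

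$$F=F_*-(1-\gamma_k)\pi^{k-1}q^k\delta^{2k-1}+O(\delta^{2k}).$$

So $n=2k$ and

$$z_f^{(2k)}=z_*^{(2k)}-\tfrac12(1-\gamma_k)\left(q_2v_2^{k-1}-q_1v_1^{k-1}\right).$$

The last bracket is positive under (7), which gives (ii).

In every case $f$ earns strictly less than the Gradual Confidence Rule in round $n$ of some decision. This proves the claim about dominance. ■

## 6 Discounting

### 6.1 The Logit Confidence Rule

Fix $\delta\in(0,1)$, and let $\lambda=2L$ and $k_n=\lceil n/2\rceil$. Define $u_0=0$, $u_1=\lambda/(e^\lambda-1)$, and then $u_2,u_3,\dots$ by

$$(k_n-u_n)(u_n+u_{n+1})(u_n+u_{n-1})=\lambda u_n^2,\qquad n\ge1. \tag{8}$$

Let $b_n=k_n/u_n-1$ for $n\ge1$. The *Logit Confidence Rule* is the confidence rule with

$$\gamma_1=1,\qquad \alpha_i=\varepsilon b_{2i-1},\qquad \gamma_{i+1}=\varepsilon b_{2i}\qquad(i\ge1). \tag{9}$$

It is not evident that these numbers are probabilities, or even that the recursion can be continued. Both facts come from the following lemma, which is proved in Appendix A.

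**Lemma 5** *For every $\lambda>0$ the recursion (8) is well defined. With $b_0=e^\lambda-1$ it yields*

$$b_0/2>b_1\ge b_2\ge\dots>0,\qquad b_n=O(1/n).$$

*Moreover, there are functions $y_n:[0,1]\to[1,\infty)$ such that $y_0(x)=e^{\lambda x}$ and*

$$y_n(x)=1+\frac{b_nx}{y_{n+1}(1-x)},\qquad n\ge0. \tag{10}$$

**Proposition 6** *For every $\delta\in(0,1)$ the parameters (9) satisfy $1=\gamma_1>\alpha_1\ge\gamma_2\ge\alpha_2\ge\dots>0$. In every decision the Logit Confidence Rule yields $G=\tanh(L\Delta)$. Equivalently, the discounted frequency of action one is $e^{\lambda\pi_1}/(e^{\lambda\pi_1}+e^{\lambda\pi_2})$.*

**Proof.** Since $e^\lambda=(1+\delta)/(1-\delta)$, we have $\varepsilon b_0=2$. The inequalities therefore follow from Lemma 5.

Define $\hat F_1=(y_0(q)-1)/(y_0(q)+1)$ and $\hat F_i=1-1/y_{2i-2}(q)$ for $i\ge2$. These numbers lie in $[0,1)$. By (9) and (10), for all $i\ge1$,

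$$\frac{\hat F_i}{1-\hat F_i}=\frac{\gamma_iq}{\varepsilon\,y_{2i-1}(\pi)},\qquad \varepsilon\,y_{2i-1}(\pi)=\varepsilon+\alpha_i\pi\left(1-\hat F_{i+1}\right).$$

So they solve (5). Lemma 1(ii) gives $F=\hat F_1=\tanh(Lq)$, and (4) gives $G=\tanh(L\Delta)$. ■

For example, $\delta=1/2$ gives

$$(\gamma_1,\alpha_1,\gamma_2,\alpha_2,\gamma_3)\approx(1,\ 0.820,\ 0.266,\ 0.217,\ 0.128).$$

The more confident the individual is, the less he reacts to a new payoff. Since $\alpha_1<1$, the proof of Proposition 4 shows that expected payoffs can fall in round three. The two state rule behind (2) has the same feature.

**Remark 1** *Few states are needed in practice. Cutting the rule off at level $m$ by setting $\alpha_m=0$ replaces $y_{2m-1}$ by 1. On $[1,\infty)$ the map $y\mapsto1+b_nx/y$ has Lipschitz constant $b_nx$, and $\varphi=\frac12\log y_0(q)$. So $G$ changes by at most $4^{-m}b_0b_1\cdots b_{2m-1}$, which decays faster than any exponential in $m$.*

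### 6.2 Selection without mixing

Let $\psi(x)=\int_0^x\delta/R(\pi)\,d\pi$.

**Proposition 7** *Let $\delta\in(0,1)$.*

*(i) Every restart rule $f$ satisfies*

$$g_f(r)\le\tanh\frac{\psi(kr)}k\le\tanh\frac Lk,\qquad k=\lfloor1/r\rfloor .$$

*(ii) The Logit Confidence Rule has $g(r)=\tanh(Lr)$ and attains this bound at $r=\frac12,\frac13,\frac14,\dots$ The Gradual Confidence Rule has $g_*(r)=\tanh\psi(r)$ and attains the first bound for all $r\ge\frac12$. The former rule is strictly better for $r<\frac12$ and the latter for $r>\frac12$. Both are strictly better than the two state rule at every $r$.*

*(iii) Every restart rule has $I_f\le L$. The Logit Confidence Rule is the only confidence rule with $I_f=L$.*

**Proof.** Letting $\Delta\to0$ in (4) and (6) gives $-\varphi_*'=\delta/R$. Since $\varphi_*(0)=L$ and $\varphi_*(1)=0$, we obtain $\varphi_*=L-\psi$ and $\psi(1)=L$. The symmetry of $R$ gives $\psi(x)+\psi(1-x)=L$.

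(i) Let

$$t=\min_{0\le\pi\le1-r}\left[\varphi(\pi)-\varphi(\pi+r)\right].$$

By (4) and continuity, $g_f(r)\le\tanh t$, with equality for confidence rules. Put $x=kr\in(\frac12,1]$. Taking $k$ steps of length $r$ from each end of the unit interval gives

$$kt\le\varphi(0)-\varphi(x),\qquad kt\le\varphi(1-x)-\varphi(1).$$

We have $\varphi(0)-\varphi(1)\le L$. Summing Lemma 3 over rounds and using (4) gives

$$\varphi(1-x)-\varphi(x)\le\psi(x)-\psi(1-x)=2\psi(x)-L.$$

Together these yield $2kt\le2\psi(x)\le 2L$.

(ii) The first formula is Proposition 6. The density $\delta/R$ is symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. Its integral over an interval of length $r$ is therefore smallest at either end of $[0,1]$, so $g_*(r)=\tanh\psi(r)$.

For the same reason $\psi$ is strictly convex on $[0,\frac12]$ and strictly concave on $[\frac12,1]$. It agrees with $Lr$ at $0$, $\frac12$ and $1$. This gives the comparison of the two rules and the claims about attainment. Finally, $\tanh(Lr)\ge\delta r$ by concavity and $g_*(r)\ge\delta r$ by (6), whereas (2) is less than $\delta r$.

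(iii) Letting $r\to0$ in $g_f(r)\le\tanh t$ gives

$$I_f\le\min_{[0,1]}(-\varphi')\le\varphi(0)-\varphi(1)\le L.$$

Equality forces $\varphi(\pi)=Lq$. It remains to see that this function determines the parameters of a confidence rule.

Suppose $F_i$ equals the corresponding function of the Logit Confidence Rule. By (5) and $F_{i+1}(1)=0$,

$$F_i(0)=\frac{\gamma_i}{\varepsilon+\gamma_i},\qquad \lim_{\pi\to1}\frac{F_i(\pi)}{q}=\frac{\gamma_i}{\varepsilon+\alpha_i}.$$

So $\gamma_i$ and $\alpha_i$ are those in (9). As both are positive, (5) determines $F_{i+1}$ on $(0,1)$, and hence on $[0,1]$. Induction completes the proof. ■

**Corollary 8** *For no $\delta\in(0,1)$ does a single restart rule outperform all confidence rules for fixed differences.*

**Proof.** Such a rule would have $I_f=L$, hence $\varphi(\pi)=Lq$ and $g_f(r)\le\tanh(Lr)$. It would then lose to the Gradual Confidence Rule for $r>\frac12$. ■

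So, unlike with two states, the selected rule depends on which payoff differences matter. The dividing line between our two rules is $r=\frac12$ for every discount factor.

### 6.3 Selection with mixing

We now admit all linear reinforcement rules. The proof of the next result is in Appendix B.

**Proposition 9** *Let $0<\delta\le1/3$. Every linear reinforcement rule other than the Logit Confidence Rule has $I_f<L$, and has $g_f(r)<\tanh(Lr)$ for all sufficiently small $r$.*

For very patient individuals this is no longer true. To show this we use the sequential design of Vogel (1960), written as a linear reinforcement rule.

**Proposition 10** *Every behavioral rule has $I_f\le\sinh L=\delta/\sqrt{1-\delta^2}$. For every $\delta\in(0,1)$ some linear reinforcement rule has $I_f\ge0.63\sinh L$. For $\delta\ge0.95$ this exceeds $L$.*

**Proof.** Lemma 3 and (6) give $g_f(r)\le\delta r/\sqrt{1-\delta^2(1-r^2)}$, which proves the upper bound.

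Define $\theta>0$ by $\cosh\theta=1/\delta$, so that $\sinh\theta=1/\sinh L$. If $\theta>\frac12$ then $\sinh L<2$. Hence $L>0.72\sinh L$, and the Logit Confidence Rule suffices.

If $\theta\le\frac12$, choose an integer $M$ with $M\theta\in[1,\frac32]$. Take the states $-M,\dots,M$. Let $\tau_i=\frac12$ and $\alpha_i=\gamma_i=1$ for $|i|<M$, and let $\pm M$ be absorbing with $\tau_M=1$. Until its absorption after $N$ steps, the state is a simple random walk that moves up with probability $(1+\Delta)/2$. Pairing each path with its mirror image gives

$$G=E[\delta^N]\tanh(M\operatorname{artanh}\Delta).$$

At $\Delta=0$ we have $E[\delta^N]=1/\cosh M\theta$. Hence

$$I_f=\frac M{\cosh M\theta}\ge\frac{M\theta}{\cosh M\theta}\,\sinh L\ge0.63\sinh L,$$

because $x/\cosh x$ is log-concave and exceeds $0.63$ at $1$ and at $\frac32$. Finally, $L/\sinh L<0.61$ for $\delta\ge0.95$. ■

The upper bound also shows how little is lost by restricting the class of rules at moderate discount factors. The value $I=L$ is within 2% of what any behavior can achieve when $\delta\le\frac13$, and within 5% when $\delta\le\frac12$.

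### 6.4 More actions

With $K\ge2$ actions, let a restart rule choose its first action uniformly, and each later one uniformly among the other $K-1$.

**Corollary 11** *Let $\lambda_K=\log\frac{K-1+\delta}{(K-1)(1-\delta)}$. Some confidence rule has discounted choice frequencies proportional to $e^{\lambda_K\pi_j}$ in every decision. No restart rule generates logit frequencies with a larger precision.*

**Proof.** Let $e_j$ be the expected discounted number of spells begun with action $j$. Then

$$e_j=\frac1K+\frac1{K-1}\sum_{l\ne j}e_lF(P_l),$$

so $e_j(K-1+F(P_j))$ does not depend on $j$. The frequency $e_j(1-F(P_j))$ of action $j$ is therefore proportional to

$$\frac{1-F(P_j)}{K-1+F(P_j)}.$$

As $0\le F\le\delta$, the ratio of two such weights is at most $e^{\lambda_K}$. Letting two means tend to 1 and 0 proves the second claim.

For the first claim, apply Lemma 5 with $\lambda=\lambda_K$ and use (9). Now $\varepsilon b_0=K/(K-1)\le2$, so the parameters are probabilities. As in Proposition 6,

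$$\frac F{1-F}=\frac q{\varepsilon y_1(\pi)}=\frac{K-1}K\left(e^{\lambda_Kq}-1\right).$$

The weight of action $j$ is then $e^{-\lambda_Kq_j}/(K-1)$. ■

## 7 Conclusion

Without a bound on complexity, Schlag's method singles out two rules. The Gradual Confidence Rule is selected under myopia, and under discounting it is maxmin among restart rules when the actions differ by at least half the payoff range. The Logit Confidence Rule is selected when the actions are close.

The reason for the logit form is simple. The log odds of a restart rule are differences of a single function of the payoff distribution, and discounting bounds the range of that function. The worst case is best when the range is spread evenly over all payoff levels. What takes work is to show that an automaton with linear transitions between neighboring states can do this exactly.

Two questions remain open. We have not determined the best restart rule at differences below $\frac12$ that are not reciprocals of integers. Its guarantee lies between $\tanh(Lr)$ and the bound in Proposition 7(i). Nor have we found the discount factor, between $\frac13$ and $0.95$, at which mixing first becomes useful.

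## A Proof for the Logit Confidence Rule

Equation (10) describes Thiele's continued fraction for the exponential function, with nodes alternating between 0 and 1. Passing a Riccati equation down a continued fraction is Laguerre's method, and it is known to produce recursions of discrete Painlevé type (Magnus, 1995; see Nagao, 2017, for the link with rational interpolation). Positive solutions of related recursions were studied by Lew and Quarles (1983). We borrow these ideas, but the argument below relies on none of their results.

**Proof.** (of Lemma 5) We first construct a positive solution of (8) with $u_0=0$. Only at the end do we identify $u_1$. Write (8) as

$$(k_n-u_n)\left(1+\frac{u_{n+1}}{u_n}\right)\left(1+\frac{u_{n-1}}{u_n}\right)=\lambda. \tag{11}$$

*Step 1: a positive solution.* Given a positive sequence $u=(u_n)_{n\ge1}$, with $u_0=0$, consider the function

$$t\mapsto(k_n-t)(1+u_{n+1}/t)(1+u_{n-1}/t).$$

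It decreases strictly from $\infty$ to $0$ on $(0,k_n]$. Let $\mathcal T(u)_n$ be the point where it equals $\lambda$. The map $\mathcal T$ preserves the coordinatewise order.

Choose an integer $N\ge4\lambda$ and put

$$\underline u_n=\tfrac12k_n(1+2\lambda)^{-\max\{N-n,0\}}.$$

At $\underline u$ the left side of (11) is at least $\lambda$. Indeed, for $n<N$ the first factor is at least $\frac12$ and the second exceeds $2\lambda$. For $n\ge N$ the first factor is $k_n/2\ge\lambda$. Thus $\mathcal T(\underline u)\ge\underline u$.

The iterates of $\mathcal T$ started at $(k_n)$ therefore decrease and stay above $\underline u$. Their limit solves (11) and satisfies $0<u_n<k_n$. Define $b_n=k_n/u_n-1>0$ for $n\ge1$, and $b_0=\lambda/u_1$. Equation (11) gives $k_n-u_n\le\lambda$, so $b_n=O(1/n)$.

*Step 2: monotonicity.* Let $w_n=u_n/k_n=1/(1+b_n)$ for $n\ge1$. Then $w_n<1$ and $w_n\to1$. Put

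$$\theta_n=\frac{\lambda k_n}{n(n+1)}.$$

This equals $\lambda/(2n)$ for odd $n$ and $\lambda/(2n+2)$ for even $n$, so it is nonincreasing. Since $k_n+k_{n+1}=n+1$ and $k_n+k_{n-1}=n$, equation (11) gives $1-w_n\ge\theta_n$ at a local maximum of $w$, and $1-w_n\le\theta_n$ at a local minimum. This includes $n=1$, where $u_0=k_0=0$ and only the right neighbor matters.

Suppose $w_j>w_{j+1}$. Let $s$ maximize $w$ on $\{1,\dots,j\}$ and let $t$ minimize $w$ on $\{j+1,j+2,\dots\}$. Then $s$ is a local maximum, $t$ is a local minimum, and $w_s>w_t$. But

$$1-w_s\ge\theta_s\ge\theta_t\ge1-w_t,$$

a contradiction. Hence $b_1\ge b_2\ge\cdots$.

*Step 3: the functions $y_n$.* Choose $n_0$ such that $b_n\le1/12$ for $n\ge n_0$. Consider sequences $(y_n)_{n\ge n_0}$ of holomorphic functions on the disc $|x-\frac12|<1$ with $|y_n-1|\le\frac12$. On this disc $|b_nx|\le\frac18$. So the right side of (10) maps the set of such sequences into itself, and is a contraction with factor $\frac12$ in the supremum norm.

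Its fixed point is the limit of the iterates of the constant 1, so it is real and at least 1 on $[0,1]$. For $n<n_0$ define $y_n$ on $[0,1]$ by (10). By Cauchy's estimate, $y_n$ and $y_n'$ are bounded on $[0,1]$ uniformly in $n$.

*Step 4: identification.* Set $u_n=k_n=0$ for $n\le0$ and $b_{-1}=0$. Then $k_n-u_n=b_nu_n$ for $n\ge-1$. Moreover,

$$b_n(u_n+u_{n+1})+b_{n-1}(u_{n-1}+u_{n-2})=\lambda,\qquad n\ge0. \tag{12}$$

For $n=0$ this is the definition of $b_0$. For $n\ge1$, (8) shows that the two terms equal $\lambda u_n/(u_n+u_{n-1})$ and $\lambda u_{n-1}/(u_n+u_{n-1})$.

Write $\bar x=1-x$ and define

$$\begin{aligned}
W_n(x)&=u_nx-u_{n-1}\bar x,\\
V_n(x)&=\lambda x\bar x-k_nx+(2u_{n-1}-k_{n-1})\bar x,\\
U_n(x)&=b_{n-1}\bar x\,W_{n-1}(\bar x).
\end{aligned}$$

From $k_{n+1}=k_{n-1}+1$ we get

$$V_n(x)+2W_n(x)-\bar x=V_{n+1}(\bar x). \tag{13}$$

From $k_n-u_n=b_nu_n$ and (12) we get

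$$U_n(x)+V_n(x)+W_n(x)=\left[\lambda-b_{n-1}(u_{n-1}+u_{n-2})\right]x\bar x-b_nu_nx=b_nx\,W_{n+1}(\bar x). \tag{14}$$

Let

$$e_n(x)=x\bar x\,y_n'(x)-U_n(x)-V_n(x)y_n(x)-W_n(x)y_n(x)^2 .$$

With $h=y_{n+1}(\bar x)$, (10) gives $y_n=1+b_nx/h$ and $y_n'=b_n/h+b_nx\,y_{n+1}'(\bar x)/h^2$. Substituting, and using (14) and then (13),

$$\begin{aligned}
e_n(x)&=\frac{b_nx}{h^2}\Big[x\bar x\,y_{n+1}'(\bar x)-b_nxW_n(x)-\big(V_n(x)+2W_n(x)-\bar x\big)h-W_{n+1}(\bar x)h^2\Big]\\
&=\frac{b_nx}{h^2}\,e_{n+1}(\bar x).
\end{aligned}$$

Since $h\ge1$, it follows that $\|e_0\|\le b_0\cdots b_{n-1}\|e_n\|$ in the supremum norm on $[0,1]$. Step 3 gives $\|e_n\|=O(n)$, and $b_n\to0$. Hence $e_0=0$.

Now $e_0=x\bar x(y_0'-\lambda y_0)$ and $y_0(0)=1$, so $y_0(x)=e^{\lambda x}$. Setting $x=1$ in (10) gives $b_0=e^\lambda-1$. Thus $u_1=\lambda/(e^\lambda-1)$, and our solution is the one generated by the recursion in Section 6.1.

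Finally, $b_1=b_0/\lambda-1$. So $b_1<b_0/2$ is equivalent to $\tanh(\lambda/2)<\lambda/2$, which is true. ■

## B Proof for mixing

**Proof.** (of Proposition 9) Let $\mathcal P$ be the transition operator of the state, and let

$$V=(1-\delta)(\mathrm{Id}-\delta\mathcal P)^{-1}\sigma .$$

Then $G$ is the average of $V$ over the initial state. Since $\mathcal P$ is affine in $(\pi_1,\pi_2)$, both $V$ and $G$ are smooth on the closed unit square. On the diagonal $G=0$. Let

$$J(\pi)=\tfrac12(\partial_1-\partial_2)G(\pi,\pi).$$

Then $\limsup_{r\to0}g_f(r)/r\le\min_{[0,1]}J$, so it suffices to show that $\min J<L$. For confidence rules $J=-\varphi'$, and this was shown in Proposition 7(iii). Any other rule either has a state 0, or has none and has $\eta_1>0$.

*Preliminaries.* From now on $\pi_1=\pi_2=\pi$, so $V_{-i}=-V_i$. The definition of $V$ can be written as

$$\varepsilon(V-\sigma)=(\mathcal P-\mathrm{Id})V. \tag{15}$$

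Thus $V_i$ is the expectation of $\sigma$ at an independent exponential time, for the continuous time birth and death chain with generator $\mathcal P-\mathrm{Id}$ started at $i$. Two independent copies of this chain cannot cross without meeting, and $\sigma$ is nondecreasing. Hence $0\le V_1\le V_2\le\dots\le1$.

Let $\nabla_i^+\ge0$ and $\nabla_i^-\ge0$ be the increments of $V$ across the edges above and below state $i$. Then

$$((\partial_1\mathcal P)V)_i=A_i\nabla_i^++C_i\nabla_i^-,\qquad ((\partial_2\mathcal P)V)_i=-B_i\nabla_i^+-D_i\nabla_i^- .$$

The difference of these two expressions is even in $i$, and their sum is odd. Let $m_i$ be the discounted frequency of the set $\{i,-i\}$. From $\partial V=\delta(\mathrm{Id}-\delta\mathcal P)^{-1}(\partial\mathcal P)V$ we obtain

$$J=\frac1{2\varepsilon}\sum_{i\ge0}m_i\left[(A_i+B_i)\nabla_i^++(C_i+D_i)\nabla_i^-\right], \tag{16}$$

where the term $i=0$ is omitted if there is no state 0.

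Start the chain $X_0,X_1,\dots$ in state 1, and let $T$ be the first time it is below 1. Put

$$F=E[\delta^T],\qquad \mu_i=(1-\delta)E\sum_{0\le n<T}\delta^n\mathbf 1\{X_n=i\}.$$

Then

$$\sum_{i\ge1}\mu_i=1-F,\qquad \varepsilon F=\mu_1(C_1q+D_1\pi). \tag{17}$$

*Case 1: state 0 is present.* We show that $J(0)<L$. At $\pi=0$ the chain leaves state 0 with probability $\gamma_0$. Decomposing into excursions from 0 gives

$$m_0=\frac{\varepsilon}{\varepsilon+\gamma_0(1-F)},\qquad m_i=\frac{\gamma_0\mu_i}{\varepsilon+\gamma_0(1-F)}\quad(i\ge1).$$

So (16) becomes

$$J(0)=\frac{\frac12(\alpha_0+\gamma_0)V_1+\gamma_0H}{\varepsilon+\gamma_0(1-F)},\qquad H=\frac1{2\varepsilon}\sum_{i\ge1}\mu_i\left[(A_i+B_i)\nabla_i^++(C_i+D_i)\nabla_i^-\right].$$

Replace $\alpha_0$ by 1. For fixed $V_1$, $H$ and $F$ the fraction is monotone in $\gamma_0\in[0,1]$. Therefore

$$J(0)\le\max\left\{\frac1{2\varepsilon},\ \frac{\delta(V_1+H)}{1-\delta F}\right\}.$$

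The first entry is at most $\delta<L$.

For the second, note that $V_1=\sum_{i\ge1}\mu_i\sigma_i=1-F-x$, where $x=2\sum_{i\ge1}\mu_i\eta_i\ge2\mu_1D_1$. The bracket in $H$ is at most $1-V_1+(C_1+D_1)V_1$ for $i=1$, and at most $1-V_1$ for $i\ge2$. With (17) this gives

$$2\varepsilon H\le(1-F)(F+x)+\varepsilon F(1-F)+\tfrac12x .$$

Since $\varepsilon\ge1$, we get $H\le F(1-F)+x$, and so $V_1+H\le1-F^2$. Maximizing over $F\in[0,1]$,

$$\frac{\delta(1-F^2)}{1-\delta F}\le\frac{2\delta}{1+\sqrt{1-\delta^2}}=2\tanh\frac L2<L .$$

*Case 2: state 0 is absent and $\eta_1>0$.* Write $\eta=\eta_1$, $C=C_1\le1-\eta$ and $D=D_1\le\eta$. Suppose that $J\ge L$ on $[0,1]$. We derive a contradiction.

First, $\eta$ must be small. Apply (3) in round two and Lemma 3 in all other rounds. With (6) this gives $J(\frac12)\le\sinh L-(1-\delta)\delta\eta$. Therefore

$$\eta\le\frac{\sinh L-L}{\delta(1-\delta)}\le\frac92\left(\frac1{\sqrt8}-\frac{\log2}2\right)<\frac1{30}, \tag{18}$$

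because the middle quotient increases with $\delta$.

Next we derive a differential inequality for $Y(\pi)=V_1(\pi,\pi)$. Put

$$Q=\frac{1-F}{1+F},\qquad \bar\eta=\sum_{i\ge1}m_i\eta_i\le\eta .$$

Summing over the successive crossings between $1$ and $-1$ shows that $m_i=\mu_i/(1-F)$. It also shows that, from initial state 1, the discounted frequency of $i$ exceeds that of $-i$ by $\mu_i/(1+F)=Qm_i$. Hence $Y=Q(1-2\bar\eta)>0$ and

$$Y'=\frac Q\varepsilon\sum_{i\ge1}m_i\left[(A_i-B_i)\nabla_i^++(C_i-D_i)\nabla_i^-\right].$$

Compare this with (16), and use $B_i,D_i\le\eta_i$, $\nabla_1^-=2Y$ and $Y\le V_i\le1$ for $i\ge1$. We find

$$L\le J=\frac{Y'}{2Q}+\frac1\varepsilon\sum_{i\ge1}m_i\left(B_i\nabla_i^++D_i\nabla_i^-\right)\le\frac{Y'}{2Q}+\frac{2m_1DY+\bar\eta(1-Y)}\varepsilon .$$

Dividing by $1-2\bar\eta$ and rearranging,

$$\frac{Y'}{2Y}\ge L+\frac{\bar\eta}{1-2\bar\eta}\left(2L-\frac1\varepsilon\right)+\frac{(\bar\eta-2m_1D)Q}\varepsilon .$$

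We have $2L>1/\varepsilon$, $m_1\ge1-\delta$ and $\bar\eta\ge m_1\eta\ge m_1D$. By (17), $1+F\ge\mu_1(1+2Cq/\varepsilon)$, so that $m_1Q/\varepsilon\le1/(\varepsilon+2Cq)$. Thus

$$\frac{Y'}{2Y}\ge L+\eta\kappa-\frac D{\varepsilon+2Cq},\qquad \kappa=2L(1-\delta)-\delta. \tag{19}$$

The function $(1-\delta)L/\delta=\int_0^1\frac{1-\delta}{(1-\delta s)(1+\delta s)}\,ds$ decreases with $\delta$. Evaluating it at $\delta=\frac13$ gives

$$\kappa/\delta\ge2\log2-1>0.38. \tag{20}$$

We now bound $Y$ at the endpoints. In state 1, equation (15) reads

$$\varepsilon(Y-\sigma_1)=(A_1\pi+B_1q)(V_2-Y)-2(Cq+D\pi)Y .$$

As $Y\le V_2\le1$, this yields

$$Y(0)\ge\frac{\varepsilon\sigma_1}{\varepsilon+2C},\qquad Y(1)\le\frac{\varepsilon\sigma_1+1}{\varepsilon+1+2D}.$$

Integrate (19) over $[0,1]$, and note that $\frac12\log(1+2C/\varepsilon)=\int_0^1C/(\varepsilon+2Cq)\,dq$. The result is

$$L+\eta\kappa\le\int_0^1\frac{C+D}{\varepsilon+2Cq}\,dq+\frac12\log\frac{\varepsilon+1/\sigma_1}{\varepsilon+1+2D}. \tag{21}$$

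The integrand increases with $C$ because $\varepsilon\ge2D$, so we may set $C=1-\eta$. The right side is convex in $D$, so (21) must then hold at $D=0$ or at $D=\eta$. To evaluate these two cases we use $\varepsilon+1=1/\delta$, $\sigma_1=1-2\eta$, $\log(1+t)\le t$ and

$$\int_0^1\frac{1-\eta}{\varepsilon+2(1-\eta)q}\,dq=\frac12\log\frac{\varepsilon+2-2\eta}{\varepsilon}\le L-\frac{\eta\delta}{1+\delta}\le L-\frac34\eta\delta .$$

At $D=0$ the logarithmic term in (21) is at most $\delta\eta/\sigma_1$. By (18),

$$\frac\kappa\delta\le\frac1{\sigma_1}-\frac34\le\frac{15}{14}-\frac34<0.33 .$$

At $D=\eta$ the logarithmic term is at most $2\delta\eta^2/\sigma_1$. By (18) and $L/\delta\le\frac32\log2<1.04$,

$$\frac\kappa\delta\le\frac{L/\delta-3/4}{1-\eta}+\frac{2\eta}{\sigma_1}\le\frac3{10}+\frac1{14}<0.38 .$$

Both contradict (20). Hence $\min J<L$. ■
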